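\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\VR}{\mathrm{VR}}

\title[The cost of distributing persistent homology]{The cost of distributing persistent homology: logarithm, area or volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two machines that hold the two halves of a large image can find its Euler Characteristic Curve by exchanging a few integers. Persistent homology is believed to be much harder to distribute. In this paper we prove this unconditionally, and we classify all functions of the barcode by the communication they require. For images of side $L$ in dimension $d\ge 3$ the barcode costs $\Theta(L^d)$ bits, as much as sending the whole image. For $d\ge4$ every function of the barcode falls into one of three classes. It costs $O(\log L)$ if it depends only on the Euler Characteristic Curve and the minimum of the image. Otherwise it costs $L^{d-1}$, up to a logarithmic factor, if it depends only on that curve and the diagrams of degrees $0$ and $d-1$. In all remaining cases it costs $\Theta(L^d)$. In dimension two only the first two classes occur. In dimension three there are intermediate costs, governed by persistence landscapes: a new algorithm finds the first $r$ of them with $O(L^2\log L+r^2)$ bits, which is nearly optimal for $1\le r\le L^{3/2}$.
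\end{abstract}

\maketitle

\section{Introduction}

Persistent homology \cite{EH} is now applied to images that do not fit in the memory of one machine. Distributed algorithms for it exist \cite{BKR,LM}, as do algorithms that stream the input before reducing a global matrix \cite{WWCC}, but they may move or store an amount of data comparable to the input. D{\l}otko and Gurnari \cite{DG} took this difficulty as a reason to work with the Euler Characteristic Curve (ECC). They showed that it is stable for the $1$-Wasserstein distance and, in the spirit of Heiss and Wagner \cite{HW}, computed it by adding up contributions of small overlapping pieces of the data.

Their proposal rests on two questions that it leaves open. Is persistent homology inherently hard to distribute, or has the right algorithm not been found? And is it necessary to go all the way down to the ECC, or can some richer summary be distributed equally well? A natural guess, suggested by the Mayer--Vietoris sequence, is that persistent homology needs communication roughly proportional to the \emph{area} of the interface between the pieces.

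In this paper we answer both questions, and the guess turns out to be wrong. The contributions are:
\begin{itemize}
\item A proof that in every dimension $d\ge3$ the barcode needs communication proportional to the \emph{volume} of the image, even with randomness, unlimited computing power and a wide overlap between the pieces;
\item A proof that the ECC and the minimum of the image determine every function of the barcode that costs less than the area of the interface;
\item A second gap, between area and volume, which for $d\ge 4$ completes the classification of all functions of the barcode (Theorem \ref{thm:main});
\item A classification in dimension three, where the second gap fails, together with a distributed algorithm for persistence landscapes (Theorem \ref{thm:three});
\item Consequences for vectorizations, stability, streaming algorithms and Vietoris--Rips complexes in $\R^3$.
\end{itemize}

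The closest earlier work concerns running time. Edelsbrunner and Parsa \cite{EP} reduced the rank of a sparse matrix to the computation of Betti numbers, and Kolbe and Mayr \cite{KM} extended this to approximate persistence. The idea of encoding a matrix in a complex is taken from there. Those results are relative to the unknown complexity of matrix rank and do not address communication. The special role of the Euler characteristic is known in models where the form of the computation is prescribed: for perceptrons of finite order in the plane, by the theorem of Minsky, Papert and Paterson \cite{MP}, and for sums of local terms, by Levitt \cite{Lev}. Our first gap follows the strategy of \cite{MP}, which is to link spaces of equal Euler characteristic by moves that are hard to detect. Communication bounds for graph connectivity are classical \cite{HMT}, and degree $0$ persistence is distributed in \cite{MW}. We know of no earlier lower bound that exceeds the size of the interface by a polynomial factor, and of no earlier classification of summaries by their communication cost.

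\section{Barcodes (and the cost of computing them)}

We refer to \cite{EH} for persistent homology and to \cite{KN} for communication complexity. Homology has coefficients in $\F$. The dimension $d\ge2$ and the number of grey levels $q\ge2$ are fixed, and implied constants may depend on them.

\begin{definition}
An \emph{image of size $L$} assigns a level in $\{1,\dots,q\}$ to each voxel (unit lattice cube) of $[-L,L]^d$. We denote by $K_t$ the cubical complex formed by the closed voxels of level at most $t$. The ECC is the function $t\mapsto\chi(K_t)$. For $s\le t$, the rank of $H_k(K_s)\to H_k(K_t)$ is denoted by $\beta_k^{s,t}$.
\end{definition}

We write $[a,c)_k$ for a bar of degree $k$, use $+$ for the union of multisets, and write $\Dgm_k$ for the bars of degree $k$. Since $K_q$ is a box, an image has exactly one infinite bar $[\mu,\infty)_0$, where $\mu$ is its \emph{minimum}. Its finite bars $[a,c)_k$ satisfy $0\le k\le d-1$ and $\mu\le a<c\le q$.

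\begin{definition}
A \emph{barcode} $\B$ is a finite multiset of bars with integer endpoints and of the form just described. The total length of its finite bars is $\|\B\|$. A \emph{summary} is an arbitrary function on the set of barcodes.
\end{definition}

Every barcode comes from an image, as the constructions of Section \ref{sec:build} show.

\begin{definition}
Let $w$ be an integer with $1\le w\le L/2$. Alice sees the voxels in $\{x_1\le w\}$ and Bob sees those in $\{x_1\ge-w\}$. They share random bits and may exchange any number of messages. For a summary $I$, $\cost_L(I)$ is the least number of communicated bits, in the worst case, that allows Bob to output the value of $I$ with probability at least $2/3$ on every image of size $L$.
\end{definition}

All our bounds hold for every choice of $w=w(L)$. The algorithms need only $w=1$, and the lower bounds survive when half of the image is seen by both players. The lower bounds also apply to many machines holding blocks of the image, by grouping the machines on the two sides of a hyperplane.

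\begin{theorem}\label{thm:main}
Let $I$ be a summary. As $L\to\infty$, the following hold.
\begin{enumerate}
\item If $I$ is a function of the ECC and the minimum, then $\cost_L(I)=O(\log L)$. Otherwise $\cost_L(I)=\Omega(L^{d-1})$.
\item If $I$ is a function of the ECC, $\Dgm_0$ and $\Dgm_{d-1}$, then $\cost_L(I)=O(L^{d-1}\log L)$. Otherwise, provided $d\ge4$, $\cost_L(I)=\Theta(L^d)$.
\end{enumerate}
\end{theorem}

For $d=2$ every summary is a function of $\Dgm_0$ and $\Dgm_1$, so only $d=3$ remains. Recall that knowing the first $r$ persistence landscapes \cite{Bub} of $\Dgm_1$ is equivalent to knowing the numbers $\min(\beta_1^{s,t},r)$ for all $s\le t$.

\begin{definition}
Let $d=3$. The \emph{depth} $\kappa_I(n)$ is the least $r\ge0$ such that, on barcodes with $\|\B\|\le n$, the summary $I$ is a function of the ECC, $\Dgm_0$, $\Dgm_2$ and the first $r$ landscapes of $\Dgm_1$.
\end{definition}

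\begin{theorem}\label{thm:three}
Let $d=3$. There are $\varepsilon,C>0$, depending only on $q$, such that for every summary $I$ and every $L\ge2$,
\[
\varepsilon\min\{\kappa_I(\varepsilon L^3)^2,L^3\}-C\ \le\ \cost_L(I)\ \le\ C\min\{\kappa_I(CL^3)^2,L^3\}+CL^2\log L .
\]
\end{theorem}

Unless $I$ is in the logarithmic class, the last term is matched up to $\log L$ by Theorem \ref{thm:main}(1).

\section{Algorithms}

In this section we prove the upper bounds. Any summary can be computed with $O(L^d)$ bits, by sending the voxels. Let $D_A$ and $D_B$ be the closed halves $\{x_1\le0\}$ and $\{x_1\ge0\}$ of the box, and let $\Pi=D_A\cap D_B$ be the interface. Thanks to the overlap, Alice knows each $K_t\cap D_A$ and Bob knows each $K_t\cap D_B$.

\subsection{Euler Characteristic Curves}
Alice sends the $q$ integers $\chi(K_t\cap D_A)$ and the least level she sees. Bob adds the contributions of the remaining cells. This is the method of \cite{HW,DG}, and it uses $O(\log L)$ bits.

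\subsection{The two extreme degrees}
The use of duality below goes back to \cite{DE}.

\begin{proposition}\label{prop:extreme}
$\Dgm_0$ and $\Dgm_{d-1}$ can be computed with $O(L^{d-1}\log L)$ bits.
\end{proposition}

\begin{proof}
It suffices to find the ranks $\beta^{s,t}_0$ and $\beta^{s,t}_{d-1}$. The first is the number of components of the $1$-skeleton of $K_t$ that meet $K_s$.

For the second, let $\Gamma_t$ be the graph whose vertices are the $d$-cells and $(d-1)$-cells of the box that are not in $K_t$, together with a vertex $\infty$. Each such $(d-1)$-cell is joined to the voxels containing it, and to $\infty$ if it lies on the boundary of the box. The components of $\Gamma_t$ correspond to those of $\R^d\setminus K_t$. By Alexander duality, $\beta_{d-1}^{s,t}+1$ is the number of components of $\Gamma_s$ that meet $\Gamma_t$.

In both cases we count the components containing a marked vertex, in a graph made of two halves that share $O(L^{d-1})$ vertices. Alice sends the partition of the shared vertices by the components of her half. She says which of these components are marked, and how many other marked components she has. This determines the answer for Bob.
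\end{proof}

\subsection{Landscapes in dimension three}
In dimension three the same partitions allow the players to draw random cycles and cocycles without further communication. The rank sketch of Clarkson and Woodruff \cite{CW} can then be applied.

\begin{proposition}\label{prop:landscape}
For $d=3$, the first $r$ landscapes of $\Dgm_1$ can be computed with $O(L^2\log L+r^2)$ bits.
\end{proposition}

\begin{proof}
The players first exchange, in both directions, all the partitions of the previous proof. Fix $s\le t$. The number $\beta=\beta_1^{s,t}$ is the rank of the evaluation pairing between $H^1(K_t)$ and $H_1(K_s)$.

\emph{Cycles.} Consider pairs $(z_A,z_B)$ of $1$-chains of $K_s\cap D_A$ and $K_s\cap D_B$ with $\partial z_A=\partial z_B$. The map $(z_A,z_B)\mapsto[z_A+z_B]$ is linear and onto $H_1(K_s)$. A $0$-chain of $K_s\cap\Pi$ bounds in Alice's half if and only if it has even weight on each block of her partition, and likewise for Bob. Hence both know the vector space of possible common boundaries. They choose a uniform element of it with their shared random bits, and each chooses a uniform chain with this boundary. The resulting class is uniform in $H_1(K_s)$.

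\emph{Cocycles.} Consider the $1$-cochains $\xi$ of the whole box such that $\delta\xi$ vanishes on $K_t$. Restriction maps them linearly onto $H^1(K_t)$. Such a cochain is a pair $(\xi_A,\xi_B)$ of cochains of the two halves, with the same property, that agree on $\Pi$.

Since $H^2(D_A,\Pi)=0$, a $1$-cochain $\eta$ of $\Pi$ extends to some $\xi_A$ if and only if $\delta\eta$ extends to a $2$-cocycle of $D_A$ that vanishes on $K_t$. Such a cocycle is a set of squares outside $K_t$ that contains an even number of faces of each voxel. Equivalently, it is a set of edges in Alice's half of $\Gamma_t$ with even degree at all vertices other than $\infty$ and the squares of $\Pi$. Thus $\eta$ extends if and only if $\delta\eta$ vanishes on $K_t$ and has even weight on each block of her partition that does not contain $\infty$. The same holds for Bob. So both know the space of possible $\eta$, and they sample as before.

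\emph{Sketch.} The players draw $r+p$ cycles and $r+p$ cocycles independently. Since $\xi(z_A+z_B)=\xi_A(z_A)+\xi_B(z_B)$, Bob learns the matrix of all pairings from $(r+p)^2$ bits. This matrix is distributed as $UV$, where $U$ and $V$ are independent uniform matrices of sizes $(r+p)\times\beta$ and $\beta\times(r+p)$. Its rank is at most $\beta$.

Put $r'=\min(\beta,r)$. The matrix $V$ has rank less than $r'$ with probability at most $2^{-p}$. The matrix $U$ fails to be injective on a given $r'$-dimensional subspace with probability at most $2^{-p}$. Outside these events $\min(\operatorname{rank}UV,r)=r'$. A constant $p$ with $q^2\,2^{1-p}\le1/3$ serves all pairs $s\le t$.
\end{proof}

An image of size $L$ in dimension three has $\|\B\|=O(L^3)$. The upper bound of Theorem \ref{thm:three} follows.

\section{Lower bounds}

We will connect barcodes by elementary moves, and build for each move a family of images in which detecting it solves a hard two-party problem.

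\subsection{Hard problems}
We use two published lower bounds for randomized protocols with shared random bits and error $1/3$.

In \textsc{Disjointness}$_m$ the players hold subsets of an $m$-element set that have at most one common element, and must decide whether there is one. This needs $\Omega(m)$ bits \cite{KS,Raz}.

In \textsc{Singularity}$_n$ they hold $n\times n$ matrices $A$ and $B$ over $\F$, and must decide whether $A+B$ is invertible. This needs $\Omega(n^2)$ bits \cite{SW}; see also \cite[Theorem 1.1]{SS}.

We need a variant of the second problem. It is close to the problem of finding an entry of the inverse matrix, which is treated in \cite{LSWW}.

\begin{definition}
Let $m$ be even. In \textsc{Determinant}$_m$ Alice holds the first $m/2$ columns of an $m\times m$ matrix $N$ over $\F$, and Bob holds the others. The matrix $N^\circ$ obtained by deleting the first row and column is promised to be invertible. The players must find $\det N$.
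\end{definition}

\begin{lemma}\label{lem:det}
\textsc{Determinant}$_m$ needs $\Omega(m^2)$ bits.
\end{lemma}

\begin{proof}
Take a protocol, reduce its error to $1/100$ by repetition, and let it output some bit within the same cost when the promise fails. Let $A,B$ be an instance of \textsc{Singularity}$_n$ with $n=m/2-1$. The players draw shared uniform vectors $u,x\in\F^n$ and find $v=(A+B)x$ with $2n$ bits. Using fresh random bits, they run the protocol on
\[
N=\begin{pmatrix}0&u^T&0&0\\ v&A&B&0\\ 0&\mathrm{Id}&\mathrm{Id}&0\\0&0&0&1\end{pmatrix}
\]
and compare the output with $u^Tx$.

If $A+B$ is invertible, so is $N^\circ$, and the Schur complement formula gives $\det N=u^T(A+B)^{-1}v=u^Tx$. The two bits then differ with probability at most $1/100$. If $A+B$ is singular, then with probability at least $1/2$ the vector $u$ is not orthogonal to its kernel. In that case $u^Tx$ is uniform given $u$ and $v$, hence independent of the output. The two bits therefore differ with probability at least $1/4$. Five repetitions solve \textsc{Singularity}$_n$.
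\end{proof}

\subsection{Building images}\label{sec:build}
A \emph{filtered complex} is a sequence $X_1\subseteq\dots\subseteq X_{q-1}$ of finite cubical complexes in $\R^d$, followed by a box $X_q$ that contains them. Its barcode does not depend on the box. A family of complexes in a common box, indexed by the inputs of the two players, is \emph{split} if there is a lattice hyperplane $\{x_i=\text{const}\}$ with the following property: the part in one closed half-space depends only on Alice's input, and the part in the other only on Bob's.

\begin{lemma}\label{lem:voxel}
Let $L\ge8$. Without communication, the players can turn a split family of filtered complexes in a box with sides at most $L/8$ into images of size $L$ with the same barcodes.
\end{lemma}

\begin{proof}
Replace each integer $j$ by $[j-\frac14,j+\frac14]$ and each edge $[j,j+1]$ by $[j+\frac14,j+\frac34]$. Taking products assigns a small cube to each cell, and we give it the level of that cell. The small cubes of level at most $t$ form the closed $\ell_\infty$-neighbourhood of $X_t$ of radius $1/4$, which deformation retracts to $X_t$. After rescaling they are the voxels of an image with the same barcode.

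The slice of voxels that comes from the hyperplane depends on neither input. Repeat it $2w$ times, move these copies to $\{|x_1|\le w\}$ by a symmetry of the lattice, and pad with level $q$.
\end{proof}

\begin{lemma}\label{lem:add}
Let $\B$ be a barcode with $n$ bars and minimum $\mu$. Let $X$ be a filtered complex whose first nonempty level $a$ satisfies $\mu\le a<q$, and let $X_a$ contain a given vertex on the boundary of the box. Then one can add cells outside the box, within distance $O(n^{1/d})$ of that vertex, so that the barcode becomes $\B$ plus the finite bars of $X$. The added cells depend only on $\B$, $a$, the box and the vertex.
\end{lemma}

\begin{proof}
For each finite bar $[a',c')_k$ of $\B$ take a unit $(k+1)$-cube of level $c'$. Give level $a'$ to its proper faces, except for one vertex, which gets level $\mu$. The reduced homology of this cube is the given bar. Hang the cubes by their special vertices from a tree of level $\mu$ that meets them nowhere else. If the cubes are placed on a lattice of constant spacing, all this fits in a box of side $O(n^{1/d})$, and the barcode is $\B$. Finally, join the tree to the given vertex by a path of level $a$. Up to homotopy the result is a wedge, so the reduced persistence modules add.
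\end{proof}

\begin{lemma}[Folding]\label{lem:fold}
Let $\ell,T\ge1$ be integers. Suppose that the box of a filtered complex has side $O(\ell T)$ along a coordinate $x$ and side $O(1)$ along a coordinate $y$. Then there is a filtered complex with the same barcode for which these two sides are $O(T)$ and $O(\ell)$, and the other sides are unchanged. A family split along $x$ becomes split along $y$, and a family split along a third coordinate remains so.
\end{lemma}

\begin{proof}
Assume $x\ge0$ and $1\le y\le h-1$. Cut the complex into the pieces $iT\le x\le(i+1)T$. If the family is split along $x$, translate it first so that the hyperplane is one of the cuts. Move piece $i$ by
\[
(x,y)\mapsto
\begin{cases}(x-iT,\ ih+y)& i\text{ even},\\ ((i+1)T-x,\ (i+1)h-y)& i\text{ odd},\end{cases}
\]
leaving the other coordinates alone. The two copies of the slice $x=iT$ now lie both in $x=0$ or both in $x=T$, and are symmetric about $y=ih$. Join each pair of corresponding points by half of an $\ell_\infty$-circle outside the strip $0<x<T$, and give this arc the level of its endpoints.

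The arcs are pairwise disjoint, and those starting from a subcomplex form a cubical complex. We have thus replaced each cut slice by a cylinder over it. Collapsing the cylinders is a homotopy equivalence at each level $t<q$, compatible with the inclusions. The hyperplane $x=iT$ is replaced by $y=ih$.
\end{proof}

\subsection{Storing a matrix in linked arcs}
The following construction stores one matrix entry in a constant amount of volume. It is the source of all the bounds that exceed the area.

\begin{proposition}\label{prop:link}
Let $2\le g\le M$ and $2\le m\le gM$ be even integers. There are a box $D\subset\R^3$ with sides $O(M)$, $O(M)$, $O(g^2)$, cubical complexes $Q\subseteq Q^\circ\subseteq D$ and, for each $m\times m$ matrix $N$, cubical complexes $P^\circ\subseteq P\subseteq Q$ with the following properties.
\begin{enumerate}
\item The four complexes have reduced homology only in degree $1$. In suitable bases, $H_1(P^\circ)\to H_1(P)\to H_1(Q)\to H_1(Q^\circ)$ is
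\[
\F^{m-1}\hookrightarrow\F^m\xrightarrow{\ N^T\ }\F^m\twoheadrightarrow\F^{m-1},
\]
where the outer maps insert a zero first coordinate and forget the first coordinate.
\item $P^\circ$ contains a fixed face of $D$. The first basis vector of $H_1(Q)$ is the class of a fixed circle $S\subseteq Q$.
\item If Alice holds the first $m/2$ columns of $N$ and Bob holds the others, the family is split along the first coordinate.
\end{enumerate}
\end{proposition}

\begin{proof}
Use coordinates $(x,y,z)$ in the box $[-2,8M+2]\times[-g-1,8M+g+1]\times[0,4g^2+4]$. Let $0\le u,v<g$ and $0\le i,j<M$, and put $z_{uv}=4(gu+v+1)$. We define two families of $gM$ arcs.

The arc $\alpha_{ui}$ contains, for each $v$, the segment
\[
[-1,8M+1]\times\{8i+4\}\times\{z_{uv}\}.
\]
Segments with consecutive $v$ are joined by vertical segments, alternately at $x=8M+1$ and at $x=-1$. As $g$ is even, both free ends are at $x=-1$. We extend them to the face $F=\{x=-2\}$.

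The arc $\gamma_{vj}$ contains, for each $u$, the segment
\[
\{8j+4\}\times[-1-v,8M+1+v]\times\{z_{uv}+1\}.
\]
Segments with consecutive $u$ are joined alternately at $y=8M+1+v$ and at $y=-1-v$, by a path that steps to $x=8j+5$, moves vertically and steps back. We extend the two free ends to the face $y=-g-1$.

All these arcs are disjoint. Two arcs $\alpha$ with the same $i$ occupy disjoint ranges of heights. Two arcs $\gamma$ with the same $j$ have their horizontal parts at different heights, and their parts outside the plane $x=8j+4$ at different values of $y$. An arc $\alpha$ and an arc $\gamma$ could meet only above the square $[0,8M]^2$, where their heights are $0$ and $1$ modulo $4$.

Keep any $m$ of the arcs $\alpha$. Keep also $m/2$ arcs $\gamma$ with $j<M/2$, numbered first, and $m/2$ with $j\ge M/2$. In $S^3$, the union of the kept arcs $\gamma$ and the closed exterior of the box is homotopy equivalent to a wedge of $m$ circles. By Alexander duality, the complement of these arcs in the box has reduced homology $\F^m$ in degree $1$ only, and their meridians form a basis. The union of $F$ and the kept arcs $\alpha$ also has reduced homology $\F^m$ in degree $1$ only, with one basis vector for each arc. Let the rows of $N_0$ be the classes of these vectors in the basis of meridians.

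For each kept pair $(\alpha_{ui},\gamma_{vj})$ consider the square
\[
[8j+3,8j+5]\times\{8i+4\}\times[z_{uv},z_{uv}+2].
\]
Its bottom side lies on $\alpha_{ui}$, the arc $\gamma_{vj}$ pierces its centre, and it meets the arcs nowhere else. The squares are pairwise disjoint. Replacing the bottom side by the other three adds the meridian of $\gamma_{vj}$ to the class of $\alpha_{ui}$. We make this detour exactly for the entries in which $N$ differs from $N_0$. Alice's detours lie in $x<4M$ and Bob's lie in $x>4M$.

Now scale by $4$ and call the box $D$. Let $P$ be the union of $F$ and the modified arcs $\alpha$. Let $Q$ consist of the closed cells of $D$ that miss the kept arcs $\gamma$; it is a deformation retract of their complement. Define $P^\circ$ and $Q^\circ$ in the same way, ignoring the first arc of each family. For $S$ take the boundary of a square pierced by the first arc $\gamma$.
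\end{proof}

\subsection{Exchanges and switches}

\begin{definition}
Let $\mu\le a\le b<c\le q$. An \emph{exchange of degree $k$} is the replacement, in either direction,
\[
[a,b)_k\ \longleftrightarrow\ [a,c)_k+[b,c)_{k+1}
\]
inside a barcode with minimum $\mu$. When $a=b$ the left side is empty.
\end{definition}

\begin{lemma}\label{lem:exchange}
Let $0\le i<j\le d-1$. Two barcodes with the same minimum, the same ECC and the same bars in the degrees outside $\{i,\dots,j\}$ are connected by exchanges of degrees $i,\dots,j-1$.
\end{lemma}

\begin{proof}
Write $\sim$ for the relation generated by these exchanges, and let $i\le k<j$. The case $a=b$ gives $\emptyset\sim[a,c)_k+[a,c)_{k+1}$. For $a<b<c$ we get
\begin{align*}
[a,b)_k+[b,c)_k&\sim[a,c)_k+[b,c)_{k+1}+[b,c)_k\sim[a,c)_k,\\
[a,c)_{k+1}&\sim[a,c)_{k+1}+[a,b)_{k+1}+[a,b)_k\\
&\sim[a,c)_{k+1}+[a,b)_{k+1}+[a,c)_k+[b,c)_{k+1}\sim[a,b)_{k+1}+[b,c)_{k+1}.
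\end{align*}
So we may cut all finite bars of degrees $i,\dots,j$, in both barcodes, into bars of length one. For each $t\ge\mu$, list the multiplicities of $[t,t+1)$ in these degrees. The two lists have the same alternating sum, because the ECCs agree. Their difference is therefore an integer combination of the vectors $e_k+e_{k+1}$ with $i\le k<j$. Adding pairs $[t,t+1)_k+[t,t+1)_{k+1}$ to one barcode or the other makes the two equal.
\end{proof}

\begin{definition}
Consider a two-party problem whose two answers are called \emph{on} and \emph{off}. A \emph{$k$-switch} for it is a split family of pairs $S\subseteq G$ of cubical complexes in a box $E$, with the following properties. The complex $S$ is fixed, contains a vertex of $\partial E$, and has reduced homology $\F$ in degree $k$ only. If the answer is off, $G$ is acyclic. If it is on, $G$ has reduced homology $\F$ in each of the degrees $k$ and $k+1$ only, and $\tilde H_k(S)\to\tilde H_k(G)$ is an isomorphism.
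\end{definition}

\begin{proposition}\label{prop:switch}
\leavevmode
\begin{enumerate}
\item For $k\ge0$, \textsc{Disjointness}$_m$ has a $k$-switch in $\R^{k+2}$ whose box has second side $O(m)$ and all other sides $O(1)$.
\item For $k\ge1$ and $g,M,m$ as in Proposition \ref{prop:link}, \textsc{Determinant}$_m$ has a $k$-switch in $\R^{k+3}$ whose box has sides $O(M),O(M),O(g^2),O(1),\dots,O(1)$.
\end{enumerate}
Both are split along the first coordinate.
\end{proposition}

\begin{proof}
For a nonempty complex $X\subseteq E$, the complex $(X\times[0,1])\cup(E\times\{0,1\})$ is a suspension of $X$ up to homotopy, naturally in $X$. This turns a $k$-switch into a $(k+1)$-switch with one more side, of length one. It is therefore enough to treat the smallest $k$ in each case.

(1) For $0\le i<m$ put $v_i=(0,3i)$, $w_i=(0,3i+1)$ and $u_i=(0,3i+2)$. The graph $G$ contains these vertices and the edges $u_iv_{i+1}$. Alice joins $v_i$ to $w_i$ if $i$ is in her set, and $v_i$ to $u_i$ otherwise. Bob joins $v_i$ to $w_i$ if $i$ is in his set, and $w_i$ to $u_i$ otherwise. Each connection consists of three sides of a rectangle of width one, in $x_1\le0$ for Alice and in $x_1\ge0$ for Bob. Let $S=\{v_0,u_{m-1}\}$.

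Unless $i$ is in both sets, its two connections form a tree containing $v_i,w_i,u_i$. If $i$ is in both, they form a circle that misses $u_i$. Thus $G$ is a tree when the sets are disjoint. When they have one common element, $G$ has one cycle and two components, each containing a point of $S$.

(2) With the notation of Proposition \ref{prop:link}, take $E=D\times[0,1]$, the circle $S\times\{0\}$, and
\[
G=(Q\times\{0\})\cup(P\times[0,1])\cup(D\times\{1\}).
\]
Collapsing $D\times\{1\}$ gives the mapping cone of $P\subseteq Q$. Hence $H_2(G)=\ker N^T$ and $H_1(G)=\operatorname{coker}N^T$, and the other reduced groups vanish. If $\det N=1$ then $G$ is acyclic. If $\det N=0$ both groups have dimension one, because $N^\circ$ is invertible. For the same reason, the image of $N^T$ and the first basis vector span $\F^m$. So the circle generates $H_1(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
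Only the lower bounds remain. Suppose that $I$ takes different values on the barcodes
\[
\B_{\rm off}=\B+[a,b)_k\qquad\text{and}\qquad\B_{\rm on}=\B+[a,c)_k+[b,c)_{k+1}.
\]
Take a $k$-switch in dimension at most $d$ and view it in $\R^d$. Let $X_t$ be empty for $t<a$, equal to $S$ for $a\le t<b$, equal to $G$ for $b\le t<c$, and equal to $E$ for $t\ge c$. Add $\B$ by Lemma \ref{lem:add}, which increases each side by a constant. We obtain a split family whose barcode is $\B_{\rm off}$ or $\B_{\rm on}$ according to the answer.

We will fold this family into a box with all sides $O(\ell)$, for a given even integer $\ell$. Taking $\ell$ to be a small multiple of $L$, Lemma \ref{lem:voxel} then shows that a protocol for $I$ solves the problem of the switch.

\underline{Case 1:} $I$ is not a function of the ECC and the minimum. By Lemma \ref{lem:exchange} with $(i,j)=(0,d-1)$, it changes under an exchange of some degree $0\le k\le d-2$. Use the first switch with $m=\ell^{d-1}$. Fold the second coordinate $d-2$ times, using $x_3,\dots,x_d$ in turn as the short coordinate. All sides become $O(\ell)$, so the cost is $\Omega(m)=\Omega(L^{d-1})$.

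\underline{Case 2:} $d\ge4$ and $I$ is not a function of the ECC, $\Dgm_0$ and $\Dgm_{d-1}$. By Lemma \ref{lem:exchange} with $(i,j)=(1,d-2)$, it changes under an exchange of some degree $1\le k\le d-3$. Use the second switch with
\[
e=\lfloor d/2\rfloor,\qquad M=\ell^e,\qquad
g=\begin{cases}2&d\text{ even},\\2\lfloor\sqrt\ell/2\rfloor&d\text{ odd},\end{cases}\qquad m=gM=\Theta(\ell^{d/2}).
\]
The box has two sides $O(\ell^e)$, it has $2(e-1)$ sides $O(1)$, and for odd $d$ it has one more side $O(\ell)$. Fold each of the two long sides $e-1$ times, each time with a new short coordinate. The first fold of $x_1$ moves the splitting hyperplane to a coordinate that is not used again, so the family stays split. All sides become $O(\ell)$, and Lemma \ref{lem:det} gives the cost $\Omega(m^2)=\Omega(L^d)$.
\end{proof}

\subsection{Three-dimensional images}
In $\R^3$ there is no room for the mapping cone. The matrix $N^\circ$ then remains visible in the barcode as $m-1$ bars, and this is why the depth appears.

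\begin{definition}
A \emph{cut} replaces a bar $[a,c)_1$ by $[a,b)_1+[b,c)_1$, where $a<b<c$. It is \emph{$r$-covered} if at least $r$ other bars of degree $1$ contain $[a,c)$.
\end{definition}

\begin{lemma}\label{lem:normal}
Let $d=3$. Two barcodes with the same ECC, $\Dgm_0$, $\Dgm_2$ and first $r$ landscapes of $\Dgm_1$ can be brought to the same barcode by $r$-covered cuts.
\end{lemma}

\begin{proof}
For an interval $J=[a,c)$, let $\rho(J)=\beta_1^{a,c-1}$ be the number of bars of degree $1$ that contain $J$, and let $\rho'(J)$ be the number that contain it strictly. The given data determine $\min(\rho(J),r)$. They also determine the Betti curve of degree $1$, that is, $\rho(J)$ for $J$ of length one. An $r$-covered cut changes none of these data.

Perform $r$-covered cuts as long as possible. In the final barcode every bar $J$ of degree $1$ and length at least two has $\rho(J)\le r$. So the multiplicity of any interval $J$ of length at least two, whether it is zero or not, equals
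\[
\max\{0,\ \min(\rho(J),r)-\rho'(J)\}.
\]
An interval of length one has multiplicity $\rho(J)-\rho'(J)$. By downward induction on the length, the data determine the final barcode.
\end{proof}

\begin{proposition}\label{prop:cut}
There are $\varepsilon,C>0$, depending only on $q$, with the following property. If $\|\B\|\le\varepsilon L^3$ and $\B'$ arises from $\B$ by an $r$-covered cut, then distinguishing three-dimensional images of size $L$ with barcode $\B$ from those with barcode $\B'$ needs at least $\varepsilon\min(r^2,L^3)-C$ bits.
\end{proposition}

\begin{proof}
We may assume that $r$ and $L$ are large. Let $[a,c)_1$ be cut at $b$. At least $r/q^2$ of the covering bars are equal to the same $[a',c')_1$, with $a'\le a$ and $c\le c'$. Let $\ell$ be an even integer that is a small multiple of $L$. Apply Proposition \ref{prop:link} with $M=\ell$, with $g=2\lfloor\sqrt\ell/2\rfloor$, and with the largest even $m\le\min(r/q^2,gM)$.

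Given an instance $N$ of \textsc{Determinant}$_m$, let the complexes
\[
P^\circ\subseteq P\subseteq Q\subseteq Q^\circ\subseteq D
\quad\text{enter at the levels}\quad a'\le a<b<c\le c'.
\]
The composite $H_1(P^\circ)\to H_1(Q^\circ)$ is the isomorphism $(N^\circ)^T$. The persistence module of degree $1$ is therefore the direct sum of the image of $H_1(P^\circ)$ and the kernel of the map to $H_1(Q^\circ)$. The first summand gives $m-1$ bars $[a',c')_1$. The second has dimension one on $[a,c)$ and zero elsewhere, and its map at level $b$ is nonzero exactly when $\det N=1$. So it gives $[a,c)_1$ if $\det N=1$, and $[a,b)_1+[b,c)_1$ otherwise.

Add the remaining bars of $\B$ by Lemma \ref{lem:add}. The barcode is now $\B$ or $\B'$ according to $\det N$. The sides are $O(\ell+\varepsilon^{1/3}L)$, which is at most $L/8$ for small constants. Lemmas \ref{lem:voxel} and \ref{lem:det} give the bound $\Omega(m^2)$.
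\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
It remains to prove the lower bound. Let $r=\kappa_I(\varepsilon L^3)-1$; we may assume $r\ge0$. There are two barcodes of total length at most $\varepsilon L^3$ that satisfy the hypothesis of Lemma \ref{lem:normal} and have different values of $I$. Cuts preserve the total length. Hence $I$ changes under an $r$-covered cut of some barcode with $\|\B\|\le\varepsilon L^3$. Proposition \ref{prop:cut} gives the claim after adjusting the constants, since $\kappa_I$ is nondecreasing.
\end{proof}

\section{Examples and consequences}

\subsection{Vectorization}
Let $d\ge4$. Adding the pair $[1,2)_1+[1,2)_2$ to a barcode with minimum $1$ changes neither the ECC nor the extreme diagrams. So even deciding whether a binary image has $\beta_1(K_1)=0$ costs $\Theta(L^d)$. In dimension three the standard vectorizations behave differently from one another.

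\begin{corollary}
Let $d=3$ and $q\ge3$.
\begin{enumerate}
\item The barcode costs $\Theta(L^3)$.
\item A summary $\sum_{[a,c)\in\Dgm_1}\varphi(a,c)$, with values in a vector space, costs $O(L^2\log L)$ if $\varphi(a,c)=\varphi(a,b)+\varphi(b,c)$ for all $a<b<c$. Otherwise it costs $\Theta(L^3)$.
\item For $1\le r\le L^{3/2}$, the first $r$ landscapes of $\Dgm_1$ cost $\Omega(L^2+r^2)$ and $O(L^2\log L+r^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
An additive $\varphi$ gives a function of the Betti curve of degree $1$, which has depth zero. The upper bound in (3) is Proposition \ref{prop:landscape}.

For the lower bounds, take $r$ copies of a bar $[a,c)_1$ and cut one of them at $b$. This cut is $(r-1)$-covered. It changes the barcode and the $r$-th landscape, and it changes the sum in (2) if additivity fails at $a,b,c$. Apply Proposition \ref{prop:cut}, with $r=\lfloor L^{3/2}\rfloor$ for (1) and (2). The term $L^2$ in (3) comes from Theorem \ref{thm:main}(1) applied to the first landscape.
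\end{proof}

For example, the sum of the lengths of the bars of degree $1$ costs about $L^2$, while the sum of their squares costs $\Theta(L^3)$. Persistence images \cite{Adams} are also of the form (2).

\begin{remark}
Coarse approximation does not help. For odd $q\ge3$, cutting one of the bars $[1,q)_1$ above in the middle moves the diagram by $(q-1)/2$ in the bottleneck distance. So finding $\Dgm_1$ of a three-dimensional image with bottleneck error less than a quarter of the grey range still costs $\Theta(L^3)$.
\end{remark}

\subsection{Stability}
The stability theorem of \cite{DG} uses the $1$-Wasserstein distance. No summary that distributes as well as the ECC, and sees more than the minimum, can be stable in the stronger bottleneck sense.

\begin{corollary}
Let $I$ be a map from barcodes with real endpoints to a metric space, continuous for the bottleneck distance. If $I$ costs $o(L^{d-1})$ for every finite set of grey levels, then it depends only on the minimum. If $d\ge4$ and $I$ costs $o(L^d)$ for every finite set of grey levels, then it depends only on $\Dgm_0$ and $\Dgm_{d-1}$.
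\end{corollary}

\begin{proof}
Cut into pieces of length at most $\delta$ all finite bars in the first case, and all bars of degrees $1,\dots,d-2$ in the second. By Theorem \ref{thm:main}, this does not change $I$. As $\delta\to0$, the result converges to the barcode in which those bars are deleted.
\end{proof}

\subsection{Streaming}
Consider an algorithm that sweeps the image $p$ times in the direction $x_1$. It has $\sigma$ bits of memory and free read access to a moving window of at most $L/2$ slices. With $w=\lfloor L/2\rfloor$ the players can simulate it, handing over the memory while the window is inside the overlap. Thus $2p\sigma\ge\cost_L(I)$. For $d,q\ge3$, computing the barcode in a constant number of passes therefore needs memory proportional to the whole image.

\subsection{Vietoris--Rips complexes}
Let $\VR_r(X)$ be the complex of subsets of $X$ of diameter at most $r$. In the setting below, the algorithm of \cite{DG} gives the Euler characteristic at any fixed scale $r\le2$ with $O(\log n)$ bits.

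\begin{corollary}
Let $X\subset\R^3$ have at most $n$ points, at mutual distances at least $1/2$. Suppose that Alice knows the points with $x_1\le2$ and Bob knows those with $x_1\ge-2$. Then computing the rank of $H_1(\VR_{1/2}(X))\to H_1(\VR_2(X))$ needs $\Omega(n)$ bits, even if only $O(n^{2/3})$ points lie in the overlap.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:link} with $M=\ell$, $g=\Theta(\sqrt\ell)$ and $m=gM$. Scale by a further factor $3$, so that $Q$ is at distance at least $3$ from the arcs $\gamma$, and move the splitting plane to $x_1=0$. The detours miss the overlap. Let $X$ consist of the vertices of $Q$ and the midpoints of the edges of $P$. It has $O(\ell^3)$ points, of which $O(\ell^2)$ are in the overlap.

The complex $\VR_{1/2}(X)$ is the subdivided $1$-skeleton of $P$ together with isolated points, so its first homology maps onto $H_1(P)$. The complex $\VR_2(X)$ contains a triangulation of $Q$ and the triangle spanned by each edge of $P$ and its midpoint. Our map is therefore the composite
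\[
H_1(\VR_{1/2}(X))\twoheadrightarrow H_1(P)\to H_1(Q)\to H_1(\VR_2(X)).
\]
The last map is injective. Indeed, sending simplices to their convex hulls maps $\VR_2(X)$ into the complement of the arcs $\gamma$ in the box, which retracts to $Q$. So the rank in question is the rank of $N$. Lemma \ref{lem:det} gives the bound $\Omega(m^2)=\Omega(\ell^3)$, and we take $\ell=\Theta(n^{1/3})$.
\end{proof}

\section{Conclusions}
The Euler Characteristic Curve, together with the minimum, contains all the information in a barcode that can be obtained for less than the area of the interface. Paying roughly the area adds the diagrams of the lowest and highest degree and, in dimension three, the first $L$ landscapes of the middle one. From dimension four on, anything beyond the ECC and the two extreme diagrams is as expensive as sending the image.

These are worst-case statements about one-parameter filtrations with coefficients in $\F$. A factor $\log L$ remains between the bounds in the middle class. The lower bounds pass to multiparameter invariants by restricting to images whose channels are all equal, while the Euler Characteristic Profile of \cite{DG} still costs $O(\log L)$. We have not classified multiparameter summaries.

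\end{document}
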